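# THE STEP SIZE NEEDED FOR THE HEAVY BALL TO PASS OVER SMALL MINIMA

Claude

*Autonomous unpublished manuscript*

To minimize a function $f$ on $\mathbb R^d$, Polyak [1] proposed the heavy ball method

$$x^{n+1}=x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1}).\tag{1}$$

He proved that it accelerates convergence near a nondegenerate minimum, and remarked that inertia should also carry the iterates through small local minima. His restriction on the step is $\alpha<2(1+\beta)/M$, where $M$ bounds the curvature. We ask whether such steps are small enough for the second purpose and, if not, how much smaller they must be.

Let $f=f_0+g$, where $f_0\in C^2$ is fixed and has bounded first and second derivatives. We call $g\in C^{d+2}$ a *ripple of slope $G$ and width $\ell\le1$* if

$$\sup|D^rg|\le G\ell^{1-r},\qquad r=0,\dots,d+2.\tag{2}$$

Its curvature is at most $M=G/\ell$. Neither periodicity nor randomness is assumed. For large $G$, a ripple proportional to $\sum\cos(x_i/\ell)$ stops the gradient flow within a distance $O(\ell)$ of its start. We take

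$$\alpha=h^2,\qquad \beta=1-\gamma h\ge\tfrac12,\qquad 0<h\le 1,\tag{3}$$

with $\gamma>0$ fixed. Then (1) discretizes $\ddot x+\gamma\dot x+\nabla f(x)=0$ with time step $h$. The optimal parameters of [1] scale in this way as $M\to\infty$. The initial position $x^0$ and velocity $(x^0-x^{-1})/h$ are random, with a fixed continuous, compactly supported joint density $\rho$.

For steps that jump over whole ripples, $h\ge\ell$, the answer is governed by

$$\varepsilon=\sqrt{\alpha MG^3}=G^2h/\sqrt\ell .$$

On any fixed time interval the iterates follow those for $f_0$, except with probability $O(\varepsilon)$ (Theorem 1). Conversely, suppose that $G$ and $h/\ell$ are large and $\alpha M\le4$. Then there is a ripple on which, with probability at least $c\min\{1,\varepsilon\}$, the iterates run off to infinity at a constant rate (Theorem 3). In this range, protection against all ripples therefore requires a step $G^3$ times smaller than stability does. Randomizing the step removes the obstruction when the ripple is fine enough (Theorem 2).

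Earlier nonlocal results give convergence to some stationary point for small steps [2], or cycles on convex functions for large steps [3, 4]. The exploration of local minima by the continuous method is discussed in [5]. Closest in setting is the work of Kong and Tao [6], who show for structured ripples that a gradient method with a large step experiences the ripple as noise. We know of no earlier worst-case estimate of the step needed in (1).

## 1. The passage of the iterates over ripples

We first prove three auxiliary statements. Put $v^n=(x^n-x^{n-1})/h$ and $z^n=(x^n,v^n)$, so that

$$v^{n+1}=\beta v^n-h\nabla f(x^n),\qquad x^{n+1}=x^n+hv^{n+1}.\tag{4}$$

Let $\bar z^n=(\bar x^n,\bar v^n)$ be the sequence with the same initial data and $g=0$. Fix $T>0$ and $0<\eta\le1$, and choose $V$, independent of $h$ and of $z^0\in\operatorname{supp}\rho$, so that $|\bar z^n|\le V-1$ for $nh\le T$. Put

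$$B_0=\sup|\nabla f_0|,\qquad B=1+B_0+\gamma(V+B_0+1).$$

Constants in this section depend only on $d,f_0,\gamma,\rho,T,\eta$.

**Lemma 1.** For $nh\le T$ the density of $z^n$ is bounded by a constant, and

$$|z^n-\bar z^n|\le C_1\max_{j\le n}|U^j|,\qquad U^j=h\sum_{i<j}\nabla g(x^i).$$

*Proof.* Each step (4) is a diffeomorphism with Jacobian $\beta^d$, and $\beta^{-nd}\le e^{2\gamma dT}$. Further,

$$v^n-\bar v^n=-U^n-h\sum_{i<n}\big[\gamma(v^i-\bar v^i)+\nabla f_0(x^i)-\nabla f_0(\bar x^i)\big],\qquad x^n-\bar x^n=h\sum_{i=1}^n(v^i-\bar v^i).$$

The discrete Gronwall inequality gives the estimate. ∎

Consider the same sums along straight lines:

$$F_j(x,v)=h\sum_{0\le i<j}\nabla g(x+ihv),\qquad H_j(x,v)=\sup_{|y|\le\ell}\big(|F_j(x+y,v)|+\ell\,|D_xF_j(x+y,v)|\big).$$

**Lemma 2.** If $h\ge\ell$ and $jh\le1$, then

$$\iint_{|x|,|v|\le V}H_j^2\,dx\,dv\le CG^2jh^2 .$$

*Proof.* Multiply $g$ by a fixed cutoff equal to $1$ for $|x|\le2V+2$. This does not change the integral, and now $\|D^rg\|_{L^2}\le CG\ell^{1-r}$ for $r\le d+2$.

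For $k\ne0$, the function $|h\sum_{n<j}e^{\mathrm inhk\cdot v}|^2$ depends only on the component of $v$ along $k$. It has period $2\pi/(h|k|)$ in that component and mean value $jh^2$. Its integral over $|v|\le V$ is therefore at most $Cjh(h+|k|^{-1})$. By Plancherel's theorem, for $r\le d+1$,

$$\int_{|v|\le V}\int_{\mathbb R^d}|D_x^rF_j|^2\,dx\,dv\le Cjh\big(h\|D^{r+1}g\|_{L^2}^2+\|D^rg\|_{L^2}\|D^{r+1}g\|_{L^2}\big)\le CG^2jh^2\ell^{-2r}.$$

It remains to integrate the Sobolev inequality

$$H_j(x,v)^2\le C\sum_{r\le d+1}\ell^{2r-d}\int_{|y|\le\ell}|D_x^rF_j(x+y,v)|^2\,dy.\qquad∎$$

*Note.* Lemma 2 is a form of the velocity averaging estimate of [7]; time-discrete forms appear in [8]. The idea of integrating an oscillating force along trajectories, with the help of a bound on phase volume, is used in [9].

**Lemma 3.** Let $G\sqrt\ell\le1$, and start (4) at a point $z^0$ with $|z^0|\le V$. Let $\sigma=Jh\le\sqrt{\ell/(2B)}$ and

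$$\mu^2=H_J(z^0)^2+\frac1J\sum_{j=1}^JH_j(z^0)^2 .$$

If $\mu\le\ell/(4\sigma)$, then $|U^J|\le2\mu$.

*Proof.* For $j\le J$ we have $|v^j|\le V+\sigma(B_0+G)\le V+B_0+1$. Hence $|v^j-v^0|\le|U^j|+B\sigma$. Put $y^j=x^j-x^0-jhv^0$, so that $y^0=0$ and $y^j-y^{j-1}=h(v^j-v^0)$. Write $F_j(y)$ for $F_j(x^0+y,v^0)$. Since $h\nabla g(x^i)=F_{i+1}(y^i)-F_i(y^i)$, summation by parts gives

$$U^j=F_j(y^{j-1})-\sum_{i=1}^{j-1}\big[F_i(y^i)-F_i(y^{i-1})\big].$$

Suppose that $|y^i|\le\ell$ for $i<j$, and put $Q_j^2=J^{-1}\sum_{i=1}^j|U^i|^2$. By the Cauchy–Schwarz inequality,

$$|U^i|\le H_i+\frac{\sigma\mu}{\ell}(Q_j+B\sigma)\le H_i+\frac{Q_j}4+\frac\mu2,\qquad 1\le i\le j.\tag{5}$$

Taking root mean squares, we get $Q_j\le\frac32\mu+\frac14Q_j$, that is, $Q_j\le2\mu$. Then $|y^j|\le\sigma(Q_j+B\sigma)\le\ell$. By induction (5) holds with $i=j=J$, and it gives $|U^J|\le2\mu$. ∎

**Theorem 1.** Let (2) and (3) hold, with $h\ge\ell$. Then

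$$\mathbb P\Big(\max_{nh\le T}|z^n-\bar z^n|>\eta\Big)\le C\sqrt{\alpha MG^3},$$

where $C$ does not depend on $g$, $G$, $\ell$ or $h$.

*Proof.* Put $\eta_1=\eta/(3C_1)$ and $\theta=\min\{1,\eta_1/(8BT)\}$. If $C_1TG\le\eta$, the probability is zero by Lemma 1. We may therefore assume that $G$ is bounded below by a constant. We may also assume that $\varepsilon$ is smaller than any constant we choose. Since

$$G^2\ell\le\varepsilon,\qquad h/\sqrt\ell=\varepsilon/G^2,\qquad h^2G/\ell=\varepsilon^2/G^3,$$

we can arrange that

$$G\sqrt\ell\le\min\{1,\eta_1\},\qquad h\le\sqrt{\ell/(2B)},\qquad hG\le\theta\ell/h.\tag{6}$$

Let $\tau$ be the largest number of the form $2^jh$ not exceeding $\sqrt{\ell/(2B)}$. A *block* is a dyadic interval $I$ of indices whose duration $\sigma_I=h|I|$ is at most $\tau$. Put $S(I)=h\sum_{i\in I}\nabla g(x^i)$, and call $I$ *bad* if $|S(I)|>\theta\ell/\sigma_I$. Every block satisfies

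$$|S(I)|\le\frac{\theta\ell}{\sigma_I}+\sum_{I'\subseteq I,\ I'\text{ bad}}\frac{4\ell}{\sigma_{I'}}.\tag{7}$$

This is clear if $I$ is not bad, and by (6) a single index is never bad. If $I$ is bad, apply (7) inductively to its two halves. Their first terms add up to $4\theta\ell/\sigma_I$, which is covered by the term $I'=I$.

Let $Y$ be the sum of $4\ell/\sigma_I$ over the bad blocks that end by time $T$ and whose first state lies in $|z|\le V$. For such a block of duration $\sigma$, Lemma 3 applied at its first state shows that $\mu>\theta\ell/(4\sigma)$. By Lemmas 1 and 2 and Chebyshev's inequality, a given block contributes to $Y$ with probability at most $CG^2h\sigma^3/\ell^2$. Thus

$$\mathbb EY\le C\sum_{\sigma=h,2h,4h,\dots,\tau}\frac T\sigma\cdot\frac\ell\sigma\cdot\frac{G^2h\sigma^3}{\ell^2}\le C\,\frac{G^2h\tau}{\ell}\le C\varepsilon .$$

Suppose that $n_*\le T/h$ is the first index with $|z^{n_*}-\bar z^{n_*}|>\eta$. All earlier states lie in $|z|\le V$. For $n\le n_*$, split $U^n$ into at most $T/\tau$ blocks of duration $\tau$ and a remainder of size at most $G\tau$. Since $\tau^2>\ell/(8B)$, (6) and (7) give

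$$|U^n|\le G\tau+8BT\theta+Y\le2\eta_1+Y .$$

Lemma 1 now forces $Y>\eta_1$, and Markov's inequality finishes the proof. ∎

For comparison, consider a nonstationary variant of (4):

$$v^{n+1}=\beta v^n-h\nabla f(x^n),\qquad x^{n+1}=x^n+\zeta_{n+1}hv^{n+1}.\tag{8}$$

The $\zeta_n$ are uniform on $[0,2]$ and independent of each other and of $z^0$. Randomization is a familiar remedy for resonance in Hamiltonian simulation [10].

**Theorem 2.** Let (2) and (3) hold, with $G\ge1$. Then the iterates of (8) satisfy

$$\mathbb P\Big(\max_{nh\le T}|z^n-\bar z^n|>\eta\Big)\le CG^2\Big(h+\frac\ell h\Big).$$

*Proof.* We may assume that $hG\le1$. For $i\ge1$ let $\chi_i$ be the indicator of $|z^{i-1}|\le V$. On this event $(x^{i-1},v^i)$ lies in a fixed ball. This pair has a bounded density, as in Lemma 1.

Conditionally on everything preceding $\zeta_i$, the mean of $\nabla g(x^i)$ is $\Gamma_i=\Gamma(x^{i-1},v^i)$, where $\Gamma(x,v)=\frac12\int_0^2\nabla g(x+thv)\,dt$. We have

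$$\int_{\mathbb R}\Big|\frac12\int_0^2e^{\mathrm ith|k|u}dt\Big|^2du=\frac{\pi}{h|k|}.$$

The Plancherel calculation of Lemma 2 therefore gives $\mathbb E\,\chi_i|\Gamma_i|^2\le CG^2\ell/h$. Hence $h\sum_{ih\le T}\chi_i|\Gamma_i|$ has second moment at most $CG^2\ell/h$. The sums

$$h\sum_{i\le n}\chi_i\big(\nabla g(x^i)-\Gamma_i\big),\qquad h\sum_{i\le n}\chi_i(\zeta_i-1)v^i$$

are martingales. By Doob's inequality their maxima over $nh\le T$ have second moments at most $CG^2h$.

Up to and including the first index at which the deviation exceeds $\eta$, all $\chi_i$ equal $1$. The Gronwall argument of Lemma 1, with the second martingale added to the position equation, bounds the deviation there by a constant times the sum of these three quantities and $hG$. Chebyshev's inequality gives the result. ∎

## 2. Examples, the choice of the step

We now construct ripples for which the order of the bound in Theorem 1 is attained. For a single sinusoid, (1) is a damped standard map, whose orbits can lock to a step containing a whole number of wavelengths [11, 12]. We superpose many sinusoids so that each locks its own set of velocities while their sum remains small. Three published results are used.

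(A) The Rudin–Shapiro signs $r_q=\pm1$ satisfy $|\sum_{q\in\mathcal Q}r_qe^{\mathrm iqt}|\le\sqrt{10|\mathcal Q|}$ for all real $t$ and every interval $\mathcal Q$ of nonnegative integers ([13], Theorem 3).

(B) The number of reduced fractions with denominator at most $N$ in an interval $\mathcal I$ is $|\mathcal I|\sum_{q\le N}\varphi(q)+O(N)$, uniformly in $\mathcal I$ [14]. Here $\varphi$ is Euler's function.

(C) Let $\Psi$ be a real-analytic exact area-preserving map, $\omega$ a Diophantine frequency, and $\mathcal K$ an analytic embedding of the circle satisfying the twist condition. If $\Psi\circ\mathcal K-\mathcal K(\cdot+\omega)$ is small enough on a complex strip, there is an embedding for which it vanishes. On a narrower strip its distance from $\mathcal K$ is at most a constant times the initial error. Two sufficiently close exact solutions differ by a shift of the argument. The constants depend only on $\omega$, the domains, and bounds for $\Psi$, $\mathcal K$ and their nondegeneracy [15].

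Write $Z=(\psi,W)$ and $\Omega_b=\{Z\in\mathbb C^2:|\psi|,|W|<b\}$, and fix $b=1/100$. Solutions of the pendulum equations $\dot\psi=W$, $\dot W=-\sin\psi$ starting in $\Omega_b$ remain in $\Omega_{1/2}$ up to time $2$. Let $\Pi$ be the time-one map, and let $\|\cdot\|$ be the supremum norm on $\Omega_b$.

**Lemma 4.** There are absolute constants $\delta_0,C_0>0$ with the following property. To each holomorphic map $\Psi$ on $\Omega_b$ that is real on real points, has Jacobian $1$ and satisfies $\|\Psi-\Pi\|\le\delta_0$, one can assign a positively homogeneous function $\mathcal N_\Psi$ on $\mathbb R^2$ such that:

(a) $\mathcal N_\Psi(Z)\ge2|Z|/b$, and $\mathcal N_\Psi$ has Lipschitz constant $C_0$;

(b) $\mathcal N_\Psi(Z)\le1$ implies $\mathcal N_\Psi(\Psi(Z))\le1$;

(c) $|\mathcal N_\Psi(Z)-\mathcal N_{\Psi'}(Z)|\le C_0|Z|\,\|\Psi-\Psi'\|$.

*Proof.* The period of the pendulum's oscillations has nonzero derivative with respect to the energy. So there is a closed orbit $\mathcal K_0$ in $|Z|<b/4$ on which $\Pi$ has a Diophantine frequency and satisfies the twist condition. An area-preserving map defined on a disc is exact. Hence (C) gives an invariant curve $\mathcal K_\Psi$ of $\Psi$ near $\mathcal K_0$.

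Apply (C) again, treating $\mathcal K_\Psi$ as an approximate solution for $\Psi'$. This gives an invariant curve of $\Psi'$ within $C\|\Psi-\Psi'\|$ of $\mathcal K_\Psi$. By local uniqueness it is the curve $\mathcal K_{\Psi'}$.

All these curves are $C^1$-close to the convex curve $\mathcal K_0$, so they are uniformly Lipschitz graphs in polar coordinates. Let $\mathcal N_\Psi$ be the positively homogeneous function equal to $1$ on $\mathcal K_\Psi$. Then (a) and (c) hold. Finally, $\Psi$ is a diffeomorphism near the enclosed domain and preserves its boundary, which gives (b). ∎

Let $N\ge1$ be an integer, $\mathcal Q$ an interval of integers in $(N,2N]$, and $\kappa>0$. Put

$$g(x)=-A\sum_{q\in\mathcal Q}r_q\cos\frac{qx_1}{L},\qquad L=2N\ell,\quad A=\frac\ell\kappa.\tag{9}$$

By (A) and Bernstein's inequality, (2) holds if $|\mathcal Q|\le\kappa^2G^2/10$.

Take a reduced fraction $a/q$ with $q\in\mathcal Q$, and a number $\psi_*$ with $\cos\psi_*=r_q$. Put

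$$s=\frac{2\pi La}q,\qquad k=\frac qL\in\Big(\frac1{2\ell},\frac1\ell\Big],\qquad \nu=hk\sqrt A,\qquad \gamma_1=\frac{\gamma}{k\sqrt A},$$

so that $\beta=1-\gamma_1\nu$. Introduce $\psi^n$ and $P^n$ by

$$x_1^n=ns+\frac{\psi^n+\psi_*}k,\qquad v_1^n=\frac sh+\sqrt A\,P^n.\tag{10}$$

The first coordinate of (4) becomes

$$P^{n+1}=\beta P^n+\nu\big[c_n-\sin\psi^n-R_n(\psi^n)\big],\qquad\psi^{n+1}=\psi^n+\nu P^{n+1},\tag{11}$$

where

$$c_n=-\frac{\gamma s/h+\partial_1f_0(x^n)}{Ak},\qquad R_n(\psi)=\sum_{q'\in\mathcal Q\setminus\{q\}}r_{q'}\frac{q'}q\sin\Big(\frac{2\pi naq'}q+\frac{q'}q(\psi+\psi_*)\Big).$$

Any two elements of $\mathcal Q$ differ by less than $q$. The residues $aq'\bmod q$ in this sum are therefore distinct and nonzero, and $R_n$ has period $q$ in $n$ and mean zero. Let $\Xi_n(\psi)$ be the periodic solution of $\Xi_{n+1}-\Xi_n=\nu R_n$ with mean zero, and put

$$W^n=P^n+\Xi_n(\psi^n),\qquad Z^n=(\psi^n,W^n),\qquad\lambda_n=\max_{|\psi|\le2}\big(|\Xi_n(\psi)|+|\Xi_n'(\psi)|\big),$$

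the maximum being over complex $\psi$. For $|\psi|=3$, Parseval's identity bounds the mean of $|\Xi_n(\psi)|^2$ over a period by

$$C\nu^2\sum_{j=1}^{q-1}|e^{2\pi\mathrm ij/q}-1|^{-2}\le C\nu^2q^2 .$$

Cauchy's formula then gives, with an absolute constant,

$$\frac1q\sum_{n=0}^{q-1}\lambda_n^2\le C(\nu q)^2.\tag{12}$$

Let $p$ be the least multiple of $q$ with $p\nu\ge1$. In the next lemma $c_0,\dots,c_{p-1}$ are free complex parameters, and $\Phi$ is the map $Z^0\mapsto Z^p$ defined by (11). Its Jacobian is $\beta^p$.

**Lemma 5.** There is an absolute constant $0<\vartheta<1$ such that, if $\nu q$, $\gamma_1$ and all $|c_n|$ are at most $\vartheta$, then $Z^0\in\Omega_b$ implies $Z^1,\dots,Z^p\in\Omega_1$, and

$$\|\beta^{-p/2}\Phi-\Pi\|\le\delta_0 .$$

For two sequences $(c_n)$, $(c_n')$ bounded by $\vartheta/2$, the corresponding maps satisfy $\|\Phi-\Phi'\|\le C\max|c_n-c_n'|$ with an absolute constant $C$.

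*Proof.* Let $Z^n\in\Omega_1$ and write $\Lambda_n=\lambda_n+\lambda_{n+1}$. By (12), $\nu\Lambda_n\le C\vartheta^2$. From (11),

$$P^{n+1}=W^n-\gamma_1\nu P^n+\nu(c_n-\sin\psi^n)-\Xi_{n+1}(\psi^n)=W^n+O(\nu+\Lambda_n).$$

In particular $|\psi^{n+1}|<2$ if $\vartheta$ is small. Adding $\Xi_{n+1}(\psi^{n+1})$ to $P^{n+1}$, we obtain

$$\psi^{n+1}=\psi^n+\nu W^n+\nu\,O(\nu+\Lambda_n),\qquad W^{n+1}=W^n-\nu\sin\psi^n+\nu\,O(\vartheta+\Lambda_n+\Lambda_n^2).$$

This is Euler's method for the pendulum with errors. Since $p\nu\le1+\vartheta$, (12) shows that the errors over $n<p$ add up to $O(\vartheta)$. By induction and Gronwall's inequality, $Z^n$ stays within $O(\vartheta)$ of the pendulum solution at time $n\nu$, and hence in $\Omega_1$. As $\beta^{-p/2}=1+O(\vartheta)$, the first statement follows.

The map $\Phi$ is bounded and holomorphic in $(c_n)$ on the polydisc of radius $\vartheta$. Cauchy's estimate along complex lines gives the second statement. ∎

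**Theorem 3.** There are $K,c>0$, depending only on $d,f_0,\gamma,\rho$, with the following property. Let (3) hold, and let

$$G\ge K,\qquad h\ge K\ell,\qquad\alpha M\le4.\tag{13}$$

Then there is a ripple of slope $G$ and width $\ell$ for which, with probability at least $c\min\{1,\sqrt{\alpha MG^3}\}$,

$$|x_1^n-x_1^0-ns|\le4\ell\quad\text{for all }n\ge0.\tag{14}$$

Here $s$ depends on the initial data, and $|s|\ge ch$.

*Proof.* Choose a box on which $\rho$ is bounded below and $v_1$ is bounded away from zero. Let $\mathcal J$ be the middle third of its side in the direction $v_1$. We shall fix $\kappa\le1$ small and then $K$ large. Condition (13) implies

$$h\le2\sqrt{\ell/K},\qquad h\le4/K^2,\qquad\ell\le4/K^3.\tag{15}$$

We first choose the ripple. Put

$$N=\Big\lfloor\frac{\vartheta\sqrt{\kappa\ell}}{2h}\Big\rfloor,\qquad N_1=\min\{N,\lfloor\kappa^2G^2/10\rfloor\}.$$

Both are positive for large $K$. The condition $s/h\in\mathcal J$ confines $a/q$ to an interval of length $|\mathcal J|h/(4\pi N\ell)$. By (B), the number of such reduced fractions with $N<q\le2N$ is at least $cNh/\ell-CN$, which is at least $c'Nh/\ell$ for large $K$.

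Divide $(N,2N]$ into at most $2N/N_1$ intervals of at most $N_1$ integers. One of them, which we take as $\mathcal Q$ in (9), contains the denominators of at least $c'N_1h/(2\ell)$ of these fractions. For each of these,

$$\nu q\le\vartheta,\qquad\gamma_1\le2\gamma\sqrt{\kappa\ell}\le\vartheta,\qquad|c_n|\le C\kappa\le\vartheta/2,$$

provided $\kappa$ is small. The bound on $c_n$ holds along every trajectory, since $\nabla f_0$ is bounded.

We next show that locking is permanent. For real $u$ with $|u|\le\vartheta/2$, let $\Phi_u$ be the map of Lemma 5 with all parameters equal to $u$. Let $\mathcal N_u$ be the function assigned by Lemma 4 to the area-preserving map $\beta^{-p/2}\Phi_u$. By homogeneity,

$$\mathcal N_u(Z)\le1\quad\Longrightarrow\quad\mathcal N_u(\Phi_u(Z))\le\beta^{p/2}\le e^{-\gamma_1/2}\le1-\gamma_1/4.\tag{16}$$

Consider an actual trajectory starting in the box, and suppose that $\mathcal N_{c_n}(Z^n)\le1$ for some multiple $n$ of $p$. By periodicity, Lemma 5 applies to the next $p$ steps, and $|\psi|<1$ throughout them. The remaining coordinates feel only the force $-\nabla f_0$, so their speed never exceeds $\max\{|v^0|,B_0/\gamma\}$. With (10) and $\ell\le h$, this shows that $x$ moves by at most $Cph$ during these steps. Now $ph=p\nu\gamma_1/\gamma\le2\gamma_1/\gamma$ and $1/(Ak)\le2\kappa$. Hence

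$$\max_{n\le j\le n+p}|c_j-c_n|\le C\kappa\gamma_1,$$

with $C$ independent of $\kappa$. Lemma 5, Lemma 4(a), (c) and (16) give

$$\mathcal N_{c_{n+p}}(Z^{n+p})\le1-\gamma_1/4+C\kappa\gamma_1 .$$

We fix $\kappa$ so that the right side is at most $1$. If $|Z^0|\le1/C_0$, then $\mathcal N_{c_0}(Z^0)\le1$, and by induction $|\psi^n|<1$ for all $n$. This gives (14).

It remains to measure the initial data with $|Z^0|\le1/C_0$. The change from $(\psi,P)$ to $(\psi,W)$ preserves area. By (10), each choice of $a/q$ and $\psi_*$ therefore gives a set of area $\pi C_0^{-2}\sqrt A/k$ in the $(x_1,v_1)$-plane. By (12) and $N\le\ell^{-1/2}$, on this set

$$|v_1^0-s/h|\le\sqrt A\,(1+\lambda_0)\le C\sqrt{AN}\le C\kappa^{-1/2}\ell^{1/4}.$$

For large $K$, by (15), the set lies in the projection of the box for at least $ck$ values of $\psi_*$.

All these sets are disjoint. For one fraction they occupy different intervals of $x_1$, and different fractions give different limits of $x_1^n/n$. The other coordinates are arbitrary within the box. The total probability is therefore at least

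$$c\,\frac{N_1h}\ell\sqrt A\ge c'\min\Big\{\frac{\sqrt\ell}h,\,G^2\Big\}\frac h{\sqrt\ell}=c'\min\{1,\varepsilon\}.\qquad∎$$

Theorems 1 and 3 together determine the worst-case probability of missing the minimum.

**Theorem 4.** Suppose in addition that $f_0(x)\to\infty$ as $|x|\to\infty$, and that $f_0$ has a single critical point $x^*$; an example is $\sqrt{1+|x|^2}$. For every $0<\eta\le1$ there are $T,K,c,C>0$ such that, under (3) and (13) and with $n=\lfloor T/h\rfloor$,

$$c\min\{1,\sqrt{\alpha MG^3}\}\ \le\ \sup_g\,\mathbb P\big(|x^n-x^*|>\eta\big)\ \le\ C\min\{1,\sqrt{\alpha MG^3}\}.$$

The supremum is over all ripples of slope $G$ and width $\ell$.

*Proof.* Along solutions of $\ddot x+\gamma\dot x+\nabla f_0(x)=0$ the energy decreases, and by LaSalle's principle its limit is $f_0(x^*)$. By Dini's theorem the convergence is uniform on the support of $\rho$. So for large $T$ all these solutions are within $\eta/3$ of $x^*$ at time $T$.

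For large $K$ the step $h$ is small by (15), and $\bar x^n$ is within $\eta/3$ of the continuous solution at time $T$. Theorem 1, with $\eta/3$ in place of $\eta$, gives the upper bound. If $T$ is large enough, (14) implies $|x^n-x^*|>\eta$, so Theorem 3 gives the lower bound. ∎

We conclude with some consequences for the choice of parameters. In the range (13), the worst-case probability of failure tends to zero exactly when $\alpha MG^3\to0$. The number of iterations $T/h$ must then be large compared with $G^{3/2}\sqrt M$, whereas stability alone suggests $\sqrt M$.

The failure in Theorem 3 is a steady climb: for coercive $f_0$ we have $f(x^n)\to\infty$. This is impossible for the continuous method, whose energy decreases. It occurs in every dimension, including $d=1$. Its probability stays bounded below when $\alpha M=G^{-3}$, although for large $G$ such a step is far inside the stability range.

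Theorem 2 shows that the constancy of the step is responsible. Fix a large $G$, take $\alpha=1/M$, and let $\ell\to0$. The worst-case probability of failure stays bounded below for (1), while for (8) it is $O(G^{5/2}\sqrt\ell)$. The only extra cost is one random number per iteration.

The positive results concern a fixed time interval and a random initial velocity, and their constants depend on $d$. We have not treated a start from rest. Nor have we determined the worst case for $\alpha M>4$, or whether the bound in Theorem 2 is the best possible.
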